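\documentclass[11pt,twoside]{article}

\usepackage{a4wide}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bpr}{\noindent {\em Proof. }}
\newcommand{\epr}{\hfill$\square$\par\medskip}

\def\Z{\mathbb{Z}}
\def\R{\mathcal{R}}
\def\D{\mathcal{D}}

\begin{document}

\title{\bf On the Width of Column Sum Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The {\em column sum optimization problem} asks for a $(0,1)$-matrix with given row sums
that minimizes a separable function of its column sums. Onn solved it in polynomial time
for identical column functions and for bounded row sums. We introduce a parameter, the
{\em width}, which depends only on the set of row sums and on how many columns share each
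function, and we solve the problem in polynomial time whenever the width is bounded.
This contains both of Onn's cases. For row sums at most $b$, our algorithm takes time
$2^{O(b)}$ times a polynomial whose degree does not depend on $b$. Conversely, under a
circuit form of the conjecture ${\rm FPT}\neq{\rm W[1]}$, a restriction on these data makes
the problem polynomial only if it bounds the width. We also show that the unrestricted
problem is NP-hard, but can be solved in polynomial time if each row sum may be missed by one.
\end{abstract}

\section{Introduction}

Throughout, $[n]$ stands for $\{1,\dots,n\}$, $x_+$ stands for $\max\{x,0\}$, and logarithms
are binary. The sum of row $i$ of a matrix $A$ is denoted by $r_i(A)$, and the sum of
column $j$ by $c_j(A)$.

Our subject is the following problem, introduced by Onn \cite{Onn1}.

\vskip.2cm\noindent{\bf Column Sum Optimization.}
The input consists of integers $m,n\geq1$, row sums $r_1,\dots,r_m\in[n]$, and a function
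$f_j:\{0,\dots,m\}\rightarrow\Z$ for each $j\in[n]$, given by its table of values.
Minimize $\sum_{j=1}^nf_j(c_j(A))$ over the matrices $A\in\{0,1\}^{m\times n}$
satisfying $r_i(A)=r_i$ for all $i\in[m]$.

\vskip.2cm
As an example, take $m=3$, $n=5$, row sums $(4,1,1)$, $f_1(x)=(x-1)^2$, and
$f_j(x)=x^2(x-2)^2$ for $j\geq2$. Objective value $0$ would need an odd number of ones,
so the following matrix, which has value $1$, is optimal:
$$A\ =\ \left(\begin{array}{ccccc}
1&1&1&1&0\\
0&1&0&0&0\\
0&0&1&0&0
\end{array}\right)\ .$$

The main theorem of \cite{Onn1} gives a polynomial time algorithm in two cases: when
$f_1=\cdots=f_n$, and when no row sum exceeds a constant $b$. In the second case the
algorithm searches a graph with $O(m^{b+2}n^2)$ vertices. The first hypothesis limits
how the functions repeat, and the second limits which numbers occur as row sums.
We determine which hypotheses on these two kinds of data, separately or together,
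make the problem tractable.

\vskip.2cm
Two columns have the same {\em type} if their functions are equal. Number the types
$1,\dots,p$ so that their numbers of columns satisfy $n_1\leq\cdots\leq n_p$, and let
$S:=\{r_1,\dots,r_m\}$. We call $(n;S;n_1,\dots,n_p)$ the {\em pattern} of the instance.
Cutting $[n]$ just after each element of $S$ splits it into intervals, called {\em gaps}.
For $q\geq1$ let $L_q$ be the number of elements of $[n]$ outside the $q$ longest gaps,
so that $L_q=0$ if there are at most $q$ gaps. Put
\begin{equation}\label{Nq}
N_q\ :=\ \prod_{i=1}^s(n_i+1)\ ,\quad\mbox{where $s\geq0$ is maximal with}\quad
n_1+\cdots+n_s\leq L_q\ .
\end{equation}
The {\em width} $w$ of the pattern is the least $q\geq1$ with $N_q\leq n^q$.
In the example the gaps are $\{1\},\{2,3,4\},\{5\}$ and $(n_1,n_2)=(1,4)$,
so $L_1=2$, $N_1=2$, and $w=1$.

\begin{theorem}\label{main}
The following hold for the column sum optimization problem.
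\begin{enumerate}
\item
Given any $q\geq1$, it can be solved deterministically in time polynomial in $N_q$, $(mn)^q$,
and the input length. In particular, it is polynomial time solvable when the width is bounded.
\item
Given $k\geq2$, a graph $G$ on $[n]$, and any pattern with $n$ columns and width $w>40k^2$,
one can construct in time polynomial in $n$ an instance with this pattern and an integer $B$,
such that the optimal value is at most $B$ if and only if $G$ has a clique of size $k$.
\item
For every instance, one can find in polynomial time a matrix $A\in\{0,1\}^{m\times n}$ such that
$|r_i(A)-r_i|\leq1$ for all $i$ and $\sum_{j=1}^nf_j(c_j(A))$ is at most the optimal value.
\end{enumerate}
\end{theorem}

Identical functions give $N_1=1$, and row sums at most $b$ give $N_1\leq2^b$. So Part 1
with $q=1$ already contains the whole theorem of \cite{Onn1}. Here are some explicit consequences.

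\begin{corollary}\label{cases}
Let $b:=\max_ir_i$. The problem can be solved in time $2^{O(b)}$ times a fixed polynomial
in the input length. It can be solved in polynomial time in each of the following cases:
\begin{enumerate}
\item[(a)]
apart from $O(\log mn)$ columns, only a fixed number of different functions occur;
\item[(b)]
the row sums lie in a fixed number of intervals of length $O(\log mn)$, located anywhere;
\item[(c)]
apart from $O(\log mn)$ columns, every column belongs to a type with more than $b$ columns.
\end{enumerate}
\end{corollary}

Case (a) could also be obtained by adding counters to the algorithm of \cite{Onn1}.
Case (c) allows, for instance, $\sqrt n$ arbitrary functions, each used $\sqrt n$ times,
together with arbitrary row sums below $\sqrt n$. There, neither the number of different
functions nor the number of different row sums is small.

\vskip.2cm
Part 2 shows that the width is the right parameter. The conjecture ${\rm FPT}\neq{\rm W[1]}$,
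see \cite{DF}, says that no algorithm detects $k$-cliques in $n$-vertex graphs in time $F(k)n^C$,
for any function $F$ and constant $C$. By its {\em circuit form} we mean the following stronger
statement: for every $C$ there is a $k\geq2$ such that, for all large $n$, no Boolean circuit
of size $n^C$ detects $k$-cliques in $n$-vertex graphs.

\begin{corollary}\label{dichotomy}
The column sum optimization problem is NP-hard. Moreover:
\begin{enumerate}
\item[(a)]
Assume the circuit form of ${\rm FPT}\neq{\rm W[1]}$, and let $\mathcal P$ be any set of
patterns. The problem restricted to instances with pattern in $\mathcal P$ is polynomial time
solvable if and only if the patterns in $\mathcal P$ have bounded width.
\item[(b)]
Assume only ${\rm FPT}\neq{\rm W[1]}$. Consider any sequence of patterns, one for each $n$ and
computable in time polynomial in $n$, whose widths tend to infinity. The problem restricted to
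these patterns is not polynomial time solvable. Also, the factor $2^{O(b)}$ in
Corollary \ref{cases} cannot be replaced by $2^{o(b)}$.
\end{enumerate}
\end{corollary}

In particular, the error in Part 3 cannot be removed unless ${\rm P}={\rm NP}$.

\vskip.2cm
In the more general {\em line sum optimization problem}, the row sums are also free and are
charged by given functions. Kouteck\'y and Onn \cite{KO} solved it in polynomial time over
matrices with nonincreasing line sums, and hence when all rows share one function and all
columns share another. Its tractability for arbitrary functions was conjectured in
\cite{Onn1,KO}, but Onn \cite{Onn2} recently proved it NP-hard. His reduction encodes a solution
in the choice of the row sums, so it does not cover the column sum problem, whose complexity
was left open in \cite{Onn1}.

More general still is the {\em degree sequence optimization problem}, where a separable function
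of the degrees is minimized over the subgraphs of a given graph. It is polynomial time solvable
for identical functions on the complete graph \cite{DLMO}, for convex functions \cite{AS,DO},
for concave functions \cite{Onn3}, and on bipartite graphs with one side of fixed size \cite{DO}.
Our results make no assumption on the shape of the functions.

\vskip.2cm
As in \cite{Onn1,KO}, our algorithm combines Ryser's criterion \cite{Rys} with shortest paths.
It picks $L_q$ columns one by one and treats all the others in bulk. The difficulty is that it
cannot afford to remember which types were picked. To avoid picking a type too often, we use
a form of color-coding \cite{AYZ} that gets cheaper as the multiplicities grow, an idea due to
Abasi, Bshouty, Gabizon and Haramaty \cite{ABGH} and Gabizon, Lokshtanov and Pilipczuk \cite{GLP}.
To find the cost of the remaining columns, we show that a short list of default choices serves for
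all possible picks. This is the main new step, Lemmas \ref{default} and \ref{core}.
Lemma \ref{default} is a disambiguation result in the sense of \cite{AHHM}, and its proof uses
a sampling argument in the spirit of Dudley's packing bound \cite{Dud}. The counting in
Lemma \ref{core} is in the spirit of Eisenbrand and Shmonin \cite{ES}. Part 2 uses Marx's
grid encoding of cliques \cite{Mar} and, like \cite{Onn2}, adds $(0,1)$-penalties to a term which
forces an extremal structure. The rounding in Part 3 follows the approach of Shmoys and Tardos \cite{ST}.

A pattern does not record how often each row sum occurs, and the instances in Part 2 have up to
$n^{12}$ rows. We leave open the finer classification in which these multiplicities are prescribed too.

\section{Proof}

Write $g_i$ for the function of type $i$. The {\em conjugate} of $r=(r_1,\dots,r_m)$ is the
nonincreasing tuple $d=(d_1,\dots,d_n)$ with $d_j:=|\{i:r_i\geq j\}|$. The gaps are exactly the
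maximal intervals on which $d$ is constant. A real tuple is {\em majorized} by another of the same
length if they have the same sum and, for every $i$, the sum of the $i$ largest entries of the first
is at most that of the second.

\begin{proposition}\label{Ryser}{\bf\cite{Rys}}
Tuples $r\in\{0,\dots,n\}^m$ and $c\in\{0,\dots,m\}^n$ are the row and column sums of some
$(0,1)$-matrix exactly when $c$ is majorized by the conjugate of $r$.
\end{proposition}

Call such a tuple $c$ {\em feasible}. In the example above, $d=(3,1,1,1,0)$ majorizes
$c=(1,2,2,1,0)$. A matrix realizing a feasible tuple is found by one maximum flow computation
\cite[Lemma 2.2]{Onn1}, so it suffices to minimize $\sum_jf_j(c_j)$ over feasible tuples.

\vskip.2cm
We need three standard constructions. The first is an $\epsilon$-biased sample space with
$\epsilon=2^{-K-1}$.

\begin{proposition}\label{hash}
Let $p,K,U,h$ be positive integers.
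\begin{enumerate}
\item[(a)]{\bf\cite{NN}}
In time polynomial in $p$ and $2^K$ one can compute a list $\R$ of subsets of $[p]$, possibly with
repetitions, such that for all disjoint $X,Y\subseteq[p]$ with $|X|+|Y|\leq K$, the fraction of
$R\in\R$ which contain $X$ and avoid $Y$ is within a factor $2$ of $2^{-|X|-|Y|}$.
\item[(b)]{\bf\cite{CW}}
In time polynomial in $p$ and $U$ one can compute a list of maps $[p]\rightarrow[U]$ such that
any two distinct points have the same image under at most a $1/U$ fraction of the maps.
\item[(c)]{\bf\cite{AYZ,NSS}}
In time polynomial in $p$ and $2^h$ one can compute a list of maps $[p]\rightarrow[h]$ such that
every set of at most $h$ points is mapped injectively by one of them.
\end{enumerate}
\end{proposition}

The first lemma is a variant of the multiset separators of \cite{GLP}. A set $J\subseteq[p]$ is
{\em safe} for $x\in\Z_+^p$ if $\sum_{i\in J}x_i\leq\nu$ or if only one $i\in J$ has $x_i>0$,
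where $\nu$ is a given threshold.

\begin{lemma}\label{color}
Given positive integers $p,h,\nu$, one can list in time polynomial in $p$ and $(\nu+1)^h$ colorings
of $[p]$ with $2h$ colors, such that for every $x\in\Z_+^p$ with $\sum_ix_i\leq h\nu$,
some listed coloring has all its color classes safe for $x$.
\end{lemma}

\bpr
Let $U:=h\nu^2$. The support $X$ of $x$ has at most $h\nu$ points. By averaging, some map $\phi$
from Proposition \ref{hash}(b) has at most ${h\nu\choose2}/U\leq h/2$ colliding pairs in $X$.
The set $X'$ of points in these pairs has size at most $h$, so some map $\psi$ from
Proposition \ref{hash}(c) is injective on it. Let $C:=\phi(X')$, and put $\pi(i):=U+\psi(i)$ if
$\phi(i)\in C$ and $\pi(i):=\phi(i)$ otherwise. Then $\pi:[p]\rightarrow[U+h]$ is injective on $X$,
so the preimage of each point is safe.

Partition $[U+h]$ into as few intervals with safe preimages as possible. By minimality, the $x_i$
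in the preimage of any two neighboring intervals sum to more than $\nu$. So there are fewer than $2h$
intervals, and their preimages are the required color classes.

We list the colorings arising from all choices of $\phi$, $\psi$, a set $C\subseteq[U]$ of size at
most $h$, and a partition of $[U+h]$ into at most $2h$ intervals. There are at most $(3\nu^2)^h$
sets $C$, and at most ${U+3h\choose2h}\leq(6\nu^2)^{2h}$ partitions.
\epr

The next two lemmas concern the columns treated in bulk. Let $M:=(mn+1)^{3q}$, and let $\Omega$ be
a nonempty ordered set of at most $M$ {\em options}. Each option $\omega$ has a vector
$a(\omega)\in\{0,\dots,m\}^{3q}$ and, for each type $i$, an integer cost $g_i(\omega)$.
From now on, running times omit a factor polynomial in the bit length of the costs.

An {\em allocation} is an array $y\in\Z_+^{[p]\times\Omega}$ with
$|y_i|:=\sum_\omega y_{i,\omega}\leq n_i$ for all $i$. It gives option $\omega$ to $y_{i,\omega}$
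columns of type $i$. Its {\em margin} is $(|y_1|,\dots,|y_p|)$, its {\em cost} is
$\sum y_{i,\omega}g_i(\omega)$, and its {\em signature} is $a(y):=\sum y_{i,\omega}a(\omega)$.
There are at most $M$ signatures. Order the allocations by cost, breaking ties lexicographically,
and call an allocation {\em standard} if it is the first one with its margin and signature.
We use two facts.
\begin{enumerate}
\item[(S1)]
If $y$ is standard and $0\leq y'\leq y$, then $y'$ is standard. Indeed, if $y''$ precedes $y'$ and has
the same margin and signature, then $y-y'+y''$ precedes $y$ and has the margin and signature of $y$.
\item[(S2)]
There are at most $M$ standard allocations with a given margin, and they can be computed in time
polynomial in $M$. Indeed, raise the margin from zero one unit at a time. At each step extend the
current allocations by every option, and keep the first allocation of each signature.
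This is correct by (S1).
\end{enumerate}
We identify a map $\alpha$ from a subset of $[p]$ to $\Omega$ with the allocation that has ones at the
entries $(i,\alpha(i))$ and zeros elsewhere. There may be about $p^s$ standard maps whose domain
omits $s$ types. The following lemma extends them all by far fewer total maps.

\begin{lemma}\label{default}
Given $s\geq0$, one can compute in time polynomial in $2^s$ and $M$ a set $\D$ of maps
$[p]\rightarrow\Omega$, such that every standard map whose domain omits at most $s$ types is a
restriction of a member of $\D$.
\end{lemma}

\bpr
Let $Z:=2^{s+2}M$ and $K:=\lceil2\log Z\rceil$. Take $\R$ from Proposition \ref{hash}(a), with $K+s$
in place of $K$. For $j\in[p]$, call a map $[j]\rightarrow\Omega$ {\em plausible} if its restriction
to $R\cap[j]$ is standard for at least a $2^{-s-1}$ fraction of the $R\in\R$. This can be tested
by (S2). Call two maps on $[j]$ {\em far} if they differ in at least $K$ points.

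We claim that there are no $Z$ plausible maps on $[j]$ which are pairwise far. Suppose there are.
For each $R$ there are at most $M$ standard maps on $R\cap[j]$. So the number of our maps whose
restriction to $R\cap[j]$ is standard is at most $M$ plus the number of pairs of them that agree on
$R\cap[j]$. A far pair agrees there only if $R$ avoids a fixed set of $K$ points, which holds for at most
a $2^{1-K}$ fraction of the $R$. Averaging over $\R$ gives the contradiction
$$2M\ =\ 2^{-s-1}Z\ \leq\ M+{Z\choose2}2^{1-K}\ <\ M+1\ .$$

For $j=0,\dots,p$ we now build a set $\D_j$ of maps on $[j]$ containing an extension of every standard map
whose domain is $[j]\setminus Y$ with $Y\subseteq[j]$ and $|Y|\leq s$. Let $\D_0$ consist of the empty map.
Given $\D_{j-1}$, call the extensions of its members to $[j]$ {\em candidates}. Greedily choose an
inclusion-maximal set $\mathcal N$ of pairwise far plausible candidates. For each $\gamma\in\mathcal N$,
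each $R\in\R$, and each standard map on $R\cap[j]$, overwrite $\gamma$ on $R\cap[j]$ by that map and
put the result in $\D_j$. By the claim, $|\D_j|\leq Z|\R|M$ for every $j$, which gives the time bound.

To see that $\D_j$ works, let $\alpha$ be standard on $[j]\setminus Y$ with $|Y|\leq s$. By (S1) and
induction, some candidate $\beta$ extends $\alpha$. By (S1) again, the restriction of $\beta$ to
$R\cap[j]$ is standard whenever $R$ avoids $Y$, so $\beta$ is plausible. By maximality, there is a
$\gamma\in\mathcal N$ such that the set $X$ where $\gamma$ and $\beta$ differ has fewer than $K$ points.
Some $R\in\R$ contains $X\setminus Y$ and avoids $Y$. Overwrite $\gamma$ by the restriction of $\alpha$
to $R\cap[j]$, which is standard. The result lies in $\D_j$ and extends $\alpha$. So we can take $\D:=\D_p$.
\epr

For $\beta:[p]\rightarrow\Omega$ and $u\in\Z_+^p$, let $u*\beta$ be the array with $u_i$ at
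entry $(i,\beta(i))$ and zeros elsewhere.

\begin{lemma}\label{core}
Given $s\geq0$, one can list in time polynomial in $2^s$ and $M$ pairs $(z,\beta)$, where $z$ is an
allocation with $\prod_i(|z_i|+1)\leq M^2$ and $\beta:[p]\rightarrow\Omega$, with the following property.
Every standard allocation $y$ with $|y_i|=0$ for at most $s$ types equals $z+u*\beta$ for some
listed pair and some $u\in\Z_+^p$.
\end{lemma}

\bpr
Consider such a $y$, and view each $y_i$ as a multiset of options. Remove from it pairs of different
options for as long as possible, and let $k_i$ be the number of pairs removed. The removed options form
an allocation $z\leq y$ with $|z_i|=2k_i$, which is standard by (S1). What is left of each $y_i$
consists of copies of at most one option.

Given integers $0\leq t_i\leq k_i$, take the later option from the first $t_i$ pairs of type $i$
and the earlier option from its other pairs. This yields $\prod_i(k_i+1)$ different allocations,
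all with margin $(k_1,\dots,k_p)$ and all standard by (S1). Hence
\begin{equation}\label{pairs}
\prod_{i=1}^p(k_i+1)\ \leq\ M\ .
\end{equation}
This implies $\prod_i(2k_i+1)\leq M^2$, and that at most $\log M$ of the $k_i$ are positive.

Define three maps on the types with $|y_i|>0$. The first takes the option left in $y_i$, or any option
of $y_i$ if nothing is left. The second takes the earliest option of $y_i$, and the third takes the latest.
They are standard by (S1), so they extend to members $\beta,\beta',\beta''$ of the set $\D$ of
Lemma \ref{default}. Then $y=z+u*\beta$ with $u_i=|y_i|-2k_i$. A type with $|y_i|>0$ lies in
$T:=\{i:\beta'(i)\neq\beta''(i)\}$ exactly when $k_i>0$. So $(k_1,\dots,k_p)$ is supported on $T$,
and $|T|\leq s+\log M$.

It therefore suffices to enumerate all $\beta,\beta',\beta''\in\D$ with $|T|\leq s+\log M$, all
tuples $(k_1,\dots,k_p)$ supported on $T$ that satisfy (\ref{pairs}) and $2k_i\leq n_i$, and all
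standard $z$ with margin $(2k_1,\dots,2k_p)$. For each $T$ the tuples are generated by backtracking.
Each of them has $M^2\prod_i(k_i+1)^{-2}\geq1$, so their number is at most
$M^2\big(\sum_{t\geq1}t^{-2}\big)^{|T|}\leq M^22^{|T|}\leq2^sM^3$.
\epr

We turn to the three parts of Theorem \ref{main}.

\vskip.2cm
{\em Part 1.} We may assume that $q$ is at most the number of gaps, since lowering $q$ to that number
leaves $N_q=1$ unchanged. Let $L:=L_q$ and $N:=N_q$, and let $s$ be as in (\ref{Nq}). Then $2^s\leq N$,
and $s<p$ because $L<n$. We solve the problem in time polynomial in $N$ and $M$.

\vskip.2cm
First we restate feasibility. Split $[n]$ into intervals $P_1,\dots,P_{q+L}$, numbered from left to
right: the $q$ longest gaps, called {\em long pieces}, and $L$ singletons, called {\em short pieces}.
Let $\delta_t$ be the constant value of $d$ on $P_t$. Let $\Delta_t$ be the sum of the $d_j$ over
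$P_1\cup\cdots\cup P_t$, with $\Delta_0:=0$.

A {\em profile} for $P_t$ is an integer quadruple $(\lambda_t,\mu_t,\sigma_t,\eta_t)$ with
$0\leq\lambda_t\leq\mu_t\leq m$ and $0\leq\sigma_t,\eta_t\leq mn$. It {\em describes} a multiset $V_t$
of $|P_t|$ integers if they all lie between $\lambda_t$ and $\mu_t$, their sum is $\sigma_t$, and
$\sum_{v\in V_t}(v-\delta_t)_+=\eta_t$. For a short piece we only allow the profiles
$(v,v,v,(v-\delta_t)_+)$. Put $\lambda_0:=m$, and call a sequence of profiles {\em valid} if
\begin{equation}\label{valid}
\mu_t\leq\lambda_{t-1}\ \ \mbox{and}\ \ \sigma_1+\cdots+\sigma_{t-1}+\eta_t\leq\Delta_{t-1}
\ \ \mbox{for all }t\ ,\qquad\sigma_1+\cdots+\sigma_{q+L}=\Delta_{q+L}\ .
\end{equation}
A tuple $c$ is feasible if and only if its entries can be divided into multisets $V_t$ described by
a valid sequence. To see this, sort $c$ to be nonincreasing. The first condition in (\ref{valid}) forces
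$V_t$ to consist of the $c_j$ with $j\in P_t$, and for these multisets it can always be met. Then
$\sigma_1+\cdots+\sigma_{t-1}+\eta_t-\Delta_{t-1}$ is the maximum of $\sum_{j\leq i}(c_j-d_j)$ over
$\min P_t-1\leq i\leq\max P_t$, since $c_j-d_j$ is nonincreasing on $P_t$. So the other two
conditions say exactly that $c$ is majorized by $d$.

\vskip.2cm
We try all choices of profiles for the long pieces. There are at most $(mn+1)^{4q}$ choices; fix one.
Let $\Omega$ consist of the pairs $(t,v)$ with $P_t$ long and $\lambda_t\leq v\leq\mu_t$, with costs
$g_i(t,v):=g_i(v)$. Give each long piece three of the $3q$ coordinates. Let $a(t,v)$ equal
$(1,v,(v-\delta_t)_+)$ on the coordinates of $P_t$ and zero elsewhere. Let $\tau$ equal
$(|P_t|,\sigma_t,\eta_t)$ on the coordinates of each long piece $P_t$.

A {\em selection} picks a type $i_t$ and a value $v_t$ for every short piece $P_t$, so that the resulting
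sequence of profiles is valid. Let $x_i$ be the number of times type $i$ is picked, so $\sum_ix_i=L$.
A {\em solution} is a selection together with an allocation $y$ of signature $\tau$ with
$|y_i|=n_i-x_i$ for all $i$. Its cost is $\sum_tg_{i_t}(v_t)$ plus the cost of $y$. By the previous
paragraph, each solution gives a feasible tuple whose objective value is this cost, and each feasible
tuple arises in this way for some choice of the long profiles. So it suffices to find a cheapest solution.

If there is a solution, then there is a cheapest one with $y$ standard. The types with $|y_i|=0$ have
$x_i=n_i$, so they have at most $L$ columns in total, and there are at most $s$ of them. Thus
Lemma \ref{core} applies, and we try each pair $(z,\beta)$ on its list. Fix one and put
$u_i:=n_i-|z_i|$. We may restrict attention to solutions with $y=z+(u-x)*\beta$.
A selection gives such a solution exactly when
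\begin{equation}\label{select}
x\leq u\quad\mbox{and}\quad\sum_{P_t\ {\rm short}}a(\beta(i_t))\ =\ a(z+u*\beta)-\tau\ .
\end{equation}
The cost of this solution is the cost of $z+u*\beta$, which is a constant, plus
\begin{equation}\label{length}
\sum_{P_t\ {\rm short}}\big(g_{i_t}(v_t)-g_{i_t}(\beta(i_t))\big)\ .
\end{equation}

Next we enforce $x\leq u$ without storing $x$. Let $\nu:=\lceil n_{s+1}/2\rceil$ and
$h:=\lfloor L/\nu\rfloor+1$. We have $L<n_1+\cdots+n_{s+1}$, and $(t+1)^{1/t}$ is decreasing for $t>0$.
Therefore $(n_{s+1}+1)^{L/n_{s+1}}\leq\prod_{i=1}^{s+1}(n_i+1)\leq N(n+1)$, and so
\begin{equation}\label{entropy}
(\nu+1)^h\ \leq\ (n_{s+1}+1)^{2L/n_{s+1}+1}\ \leq\ N^2(n+1)^3\ .
\end{equation}
Hence we can afford to try every coloring from Lemma \ref{color}. Fix one.

Call type $i$ {\em scarce} if $i\leq s$ or $u_i<|z_i|$. Any other type has
$u_i\geq n_i/2\geq n_{s+1}/2$, and thus $u_i\geq\nu$. Each scarce type gets its own counter.
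Each color gets one counter, shared by the types of that color which are not scarce.
All counters start at zero, and the picks are made from left to right under the following rule:
type $i$ may be picked only if its counter is less than $u_i$, and that counter is then increased by one.

The rule clearly guarantees $x\leq u$. Conversely, consider a selection with $x\leq u$.
As $L\leq h\nu$, some listed coloring has all classes safe for $x$. For this coloring the selection
obeys the rule. Indeed, just before a pick of type $i$, its counter is less than $x_i\leq u_i$ if $i$
is scarce or is the only picked type of its color. In the remaining case the counter is less than
$\nu\leq u_i$, by safety.

The counter of a scarce type $i$ never exceeds $u_i$, and the color counters sum to at most $h\nu$.
The number of counter vectors within these bounds is at most
$$\prod_{i=1}^s(n_i+1)\cdot\prod_{i=1}^p(|z_i|+1)\cdot{h\nu+2h\choose2h}\ \leq\ NM^2(\nu+1)^{O(h)}\ ,$$
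which is polynomial in $N$ and $M$ by (\ref{entropy}).

\vskip.2cm
Finally, we build an acyclic directed multigraph. Its vertices are the integer tuples
$(t,\lambda,\sigma,\xi,\kappa)$, where $0\leq t\leq q+L$, $0\leq\lambda\leq m$, $0\leq\sigma\leq mn$,
$\xi\in\{0,\dots,mn\}^{3q}$, and $\kappa$ is a counter vector. The following edges leave
$(t-1,\lambda,\sigma,\xi,\kappa)$, provided their heads are vertices.
\begin{itemize}
\item
If $P_t$ is long, $\mu_t\leq\lambda$, and $\sigma+\eta_t\leq\Delta_{t-1}$, there is an edge of length
$0$ to $(t,\lambda_t,\sigma+\sigma_t,\xi,\kappa)$.
\item
If $P_t$ is short, there is an edge for each type $i$ allowed by the rule and each
$0\leq v\leq\lambda$ with $\sigma+(v-\delta_t)_+\leq\Delta_{t-1}$. It has length $g_i(v)-g_i(\beta(i))$
and goes to $(t,v,\sigma+v,\xi+a(\beta(i)),\kappa')$, where $\kappa'$ is the updated counter vector.
\end{itemize}
Consider the paths from $(0,m,0,0,0)$ to the vertices with $t=q+L$, $\sigma=\Delta_{q+L}$, and
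$\xi=a(z+u*\beta)-\tau$. They correspond exactly to the selections which obey the rule and satisfy
(\ref{select}), and their lengths are given by (\ref{length}). We compute a shortest such path,
if there is one, for each choice of long profiles, pair $(z,\beta)$, and coloring. Every path found
gives a feasible tuple, and the best of these tuples is optimal. Both the number of choices and the
size of each graph are polynomial in $N$ and $M$.
\epr

{\em Part 2.} Let $q:=40k^2$ and $L:=L_q$, and let $s$ be as in (\ref{Nq}). Since $q<w$ we have
$N_q>n^q$. Hence $1\leq L<n$, there are more than $q$ gaps, $n>q$, and $n_i+1\leq n$ for $i\leq s$.

Consider the $k\times k$ grid graph, and labelings of its edges by vertices of $G$. A node of the grid
is {\em satisfied} if its horizontal edges have a common label $v$, its vertical edges have a common
label $v'$, and $v,v'$ are equal when the node is on the main diagonal and adjacent in $G$ when it is not.
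If all nodes are satisfied, then the $i$th row and the $i$th column of the grid carry one label $v_i$,
and $v_1,\dots,v_k$ form a clique. Conversely, a clique of size $k$ gives such a labeling.
Number the nodes $1,\dots,k^2$. We represent grid edges by sets of types, and nodes by unions of gaps.

\vskip.2cm
Go through the types $1,\dots,s$ and collect them into {\em bundles}, closing a bundle as soon as the
product of its numbers $n_i+1$ is at least $n$. Each bundle has product less than $n^2$, and the
leftover types have product less than $n$. As $N_q>n^q$, there are at least $q/2$ bundles. They have at most
$L$ columns in total, so at least $q/4$ of them have at most $4L/q$ columns each.
Assign a different one of these to each of the $2k(k-1)$ grid edges. The types in assigned bundles,
and their columns, are called {\em active}.

Now give a gap $P$ the weight $\min\{|P|,\lambda\}$, where $\lambda:=17L/q$. The total weight is at least
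$L$: either the $q$ longest gaps all have weight $\lambda$, or every other gap has weight equal to its length.
Collect the gaps from left to right into {\em blocks}, closing a block as soon as it has at least two gaps
and weight at least $\lambda$. Each block has weight at most $2\lambda$, and the leftover has weight at most
$\lambda$. So there are at least $(L-\lambda)/(2\lambda)=(q-17)/34\geq k^2$ blocks. Merge everything after
block number $k^2$ into that block. We obtain a partition of $[n]$ into consecutive intervals
$I_1,\dots,I_{k^2}$, each a union of at least two gaps, with $|I_\ell|>16L/q$.

\vskip.2cm
Use each element of $S$ as a row sum exactly $n^{11}$ times. Then $m\leq n^{12}$, and $d$ drops by
$n^{11}$ from each gap to the next. Let $D_\ell:=\sum_{j\in I_\ell}d_j$ and
$\bar d_\ell:=D_\ell/|I_\ell|$. Every nonempty proper initial segment $J$ of $I_\ell$ satisfies
\begin{equation}\label{slack}
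\sum_{j\in J}(d_j-\bar d_\ell)\ =\ \frac1{|I_\ell|}\sum_{j\in J}\ \sum_{j'\in I_\ell\setminus J}
(d_j-d_{j'})\ \geq\ n^{10}\ .
\end{equation}
Let $Q:=n^8$ and write $D_\ell=\theta_\ell|I_\ell|+\tau_\ell$ with integers $\theta_\ell$ and
$2Q\leq\tau_\ell<3Q$. Define the {\em window} $W_\ell:=\{\theta_\ell,\dots,\theta_\ell+\tau_\ell\}$.
Since $\theta_\ell\leq\bar d_\ell\leq\theta_\ell+\tau_\ell$, its elements are within $3Q<n^9$ of
$\bar d_\ell$. By (\ref{slack}) for the shortest and the longest $J$, the window lies strictly between
the last and the first value of $d$ on $I_\ell$. So the windows are disjoint subsets of $\{0,\dots,m\}$,
arranged in decreasing order.

Call a tuple $c$ {\em balanced} if, for every $\ell$, exactly $|I_\ell|$ of its entries lie in $W_\ell$
and their sum is $D_\ell$. A balanced tuple is feasible. Indeed, after sorting, its entries in $W_\ell$
occupy the positions $I_\ell$, and $\sum_{j\in J}(c_j-\bar d_\ell)\leq n^{10}$ for each $J$ as in (\ref{slack}).

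For $\ell<k^2$ let $\rho_\ell:=\max I_\ell$ and $t_\ell:=d_{\rho_\ell}-1$, so that
$d_{\rho_\ell}>t_\ell>d_{\rho_\ell+1}$. If $c$ is feasible and nonincreasing, and exactly $\rho$ of its
entries exceed $t_\ell$, then
$$\sum_{j=1}^n(c_j-t_\ell)_+\ =\ \sum_{j=1}^\rho(c_j-t_\ell)\ \leq\ \sum_{j=1}^\rho(d_j-t_\ell)
\ \leq\ \sum_{j=1}^n(d_j-t_\ell)_+\ .$$
Equality holds throughout exactly when $\rho=\rho_\ell$ and these entries sum to $D_1+\cdots+D_\ell$.
Put $\varphi(x):=\sum_{\ell<k^2}(x-t_\ell)_+$. It follows that every feasible $c$ has
$\sum_j\varphi(c_j)\leq\sum_j\varphi(d_j)$. If moreover all entries of $c$ lie in windows, then
equality holds if and only if $c$ is balanced.

\vskip.2cm
Consider a grid edge with ends $\ell<\ell'$ and bundle $T$. Fix an injection of the label set $[n]$ into
$\prod_{i\in T}\{0,\dots,n_i\}$. We say that the label with image $z$ {\em sends} $z_i$ columns of each
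type $i\in T$ to $\ell$ and the other $n_i-z_i$ to $\ell'$.

For a node $\ell$, let $T_\ell$ be the union of the at most four bundles on its edges. For $i\in T_\ell$
let $o_{\ell,i}$ be the product of the numbers $n_{i'}+1$ over $i'\in T_\ell$ with $i'<i$. The {\em code} of
a count vector $z\in\prod_{i\in T_\ell}\{0,\dots,n_i\}$ is $\sum_io_{\ell,i}z_i$. This is a mixed radix
representation, so the code determines $z$ and lies in $\{0,\dots,Q-1\}$. Let $C_\ell$ be the set of
codes of the count vectors sent to $\ell$ by those labelings of its edges which satisfy $\ell$.

We give each type $i$ a list $\Lambda_i$ of values, all lying in windows. If $i$ is active and its
bundle is on the edge with ends $\ell,\ell'$, let
$\Lambda_i:=\{\theta_\ell+o_{\ell,i},\ \theta_{\ell'}+o_{\ell',i}\}$. If $i$ is not active, let $\Lambda_i$
contain, for every node $\ell$, the value $\theta_\ell$ and the {\em selector values}
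$\theta_\ell+\tau_\ell-\xi$ for $\xi\in C_\ell$. Define
$$g_i(x)\ :=\ 2i-\varphi(x)+\begin{cases}0,&x\in\Lambda_i,\\1,&x\notin\Lambda_i,\end{cases}
\qquad\quad B\ :=\ \sum_{i=1}^p2in_i-\sum_{j=1}^n\varphi(d_j)\ .$$
The terms $2i$ make the $g_i$ pairwise different, so the instance has the given pattern. It is computable
in time polynomial in $n$. By the above, its optimal value is at most $B$ if and only if there is a balanced
tuple in which every column takes a value from the list of its type.

\vskip.2cm
Suppose $c$ is such a tuple, and consider a node $\ell$. The nonnegative offsets $c_j-\theta_\ell$ of the
entries in $W_\ell$ sum to $\tau_\ell$. The active columns contribute the code of their count vector, which
is less than $Q<\tau_\ell$. A selector value contributes more than $\tau_\ell-Q\geq\tau_\ell/2$,
and the other entries contribute zero. So exactly one entry in $W_\ell$ is a selector value, and the code
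lies in $C_\ell$. Hence the active columns in $W_\ell$ are counted by the vector sent by some labeling of the
edges at $\ell$ which satisfies $\ell$. All columns of a bundle lie in the windows of the two ends of its
edge, so the two ends give this edge the same label. Thus one labeling satisfies all nodes.

Conversely, take a labeling which satisfies all nodes. Give each active column of type $i$ sent to $\ell$
the value $\theta_\ell+o_{\ell,i}$. At most $16L/q<|I_\ell|$ columns are sent to $\ell$. Since
$\sum_\ell|I_\ell|=n$, we can distribute the inactive columns so that each node $\ell$ has exactly
$|I_\ell|$ columns, at least one of them inactive. The count vector sent to $\ell$ has some code
$\xi\in C_\ell$. Give one inactive column at $\ell$ the value $\theta_\ell+\tau_\ell-\xi$, and give the
others the value $\theta_\ell$. The resulting tuple is balanced and respects the lists.
\epr

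{\em Part 3.} Introduce variables $x_{j,v}\geq0$ for $j\in[n]$ and $0\leq v\leq m$, with
$\sum_vx_{j,v}=1$ for all $j$. Put $y_i:=\sum_j\sum_{v\geq i}x_{j,v}$ for $i\in[m]$. Since $y$ is
nonincreasing, the requirement that $y$ majorize $r$ consists of $m$ linear constraints. Minimize
$\sum_{j,v}f_j(v)x_{j,v}$ subject to all these constraints by linear programming, and let $x,y$ be optimal.
By Proposition \ref{Ryser} applied to the transposed matrix, every feasible tuple $c$ gives a feasible
point with $x_{j,c_j}=1$. So the value of $x$ is at most the optimal value of the instance.

View $x,y$ as a flow in a network with a node for each column and a node for each value $0,\dots,m$.
Column $j$ supplies one unit and sends $x_{j,v}$ to value $v$ at unit cost $f_j(v)$. Value $i\geq1$ sends
$y_i$ to value $i-1$ at no cost, and value $0$ absorbs $n$ units. Impose the bounds $\lfloor y_i\rfloor$
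and $\lceil y_i\rceil$ on the edge from $i$ to $i-1$. An integer flow of minimum cost can be found in
polynomial time \cite{Sch}, and it costs no more than $x$. It gives each column a value $c_j$ such that
$\sum_jf_j(c_j)$ is at most the optimal value, and such that $z_i:=|\{j:c_j\geq i\}|$ satisfies
$|z_i-y_i|<1$ for all $i\in[m]$.

Let $F$ be the $m\times n$ matrix with $F_{i,j}=1$ for $i\leq c_j$ and zeros elsewhere. Its row sums are
$z$ and its column sums are $c$. Since $y$ majorizes $r$, the Hardy--Littlewood--P\'olya theorem
\cite[Chapter 2]{MOA} gives a doubly stochastic matrix $E$ with $r=Ey$. The matrix $EF$ has entries in
$[0,1]$, column sums $c$, and row sums $Ez=r+E(z-y)$, each within $1$ of the corresponding $r_i$.
So the flow system
$$0\leq A_{i,j}\leq1\ ,\qquad c_j(A)=c_j\ ,\qquad r_i-1\leq r_i(A)\leq r_i+1
\qquad(i\in[m],\ j\in[n])$$
has a real solution. Hence it has an integer solution, which can be found in polynomial time.
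\epr

\noindent{\em Proof of Corollary \ref{cases}.}
We apply Part 1, using that a type with $t$ columns contributes a factor $t+1\leq2^t$ to (\ref{Nq}).
In particular $N_q\leq2^{L_q}$. The integers of $[n]$ above $b$ lie in one gap, so $L_1\leq b$ and
$N_1\leq2^b$. In case (a), a fixed number of types contribute at most $n+1$ each to $N_1$, and the
others contribute $2^{O(\log mn)}$ together. In case (b), let there be $q-1$ intervals. The rest of $[n]$
consists of at most $q$ intervals, each inside one gap, so $L_q=O(\log mn)$. In case (c), the types counted
in $N_1$ have at most $L_1\leq b$ columns each, so they have $O(\log mn)$ columns in total.
\epr

\noindent{\em Proof of Corollary \ref{dichotomy}.}
The pattern with $S=[n]$ and $n$ types has $N_q=2^{n-q}$ for $q\leq n$, so its width is at least
$n/(1+\log n)$. Given a graph and $k\geq2$, add polynomially many isolated vertices to make this exceed
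$40k^2$. Part 2 then reduces the clique problem to ours, which is therefore NP-hard.

(a) Bounded width suffices by Part 1. Suppose the width is unbounded on $\mathcal P$ and there is a
polynomial time algorithm for $\mathcal P$. Since $w\leq n$, for every $k\geq2$ there are infinitely many
$n$ for which $\mathcal P$ has a pattern with $n$ columns and width above $40k^2$. Hardwire this pattern
into the reduction of Part 2, and follow it by the algorithm. This gives circuits of size $n^C$ that detect
$k$-cliques, with $C$ independent of $k$, contrary to the assumption.

(b) For each $k$, all but finitely many patterns in the sequence have width above $40k^2$. So a polynomial
time algorithm for the sequence, combined with Part 2 and with exhaustive search for the exceptional $n$,
would detect $k$-cliques in time $F(k)n^C$. For the last assertion let $q:=40k^2$ and
$b:=\lceil q\log n\rceil+q$. When $n$ is large in terms of $k$, the pattern with $S=[b]$ and $n$ types has
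$N_1\geq\cdots\geq N_q=2^{b-q+1}>n^q$, so its width exceeds $q$. For fixed $k$ we have $2^{o(b)}=n^{o(1)}$,
so the improved algorithm would again detect $k$-cliques in time $F(k)n^C$.
\epr

\end{document}
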